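# The Reach of Homothetic Identification: Capital, Labor, and Returns to Scale without Productivity Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utamaru (2026) identifies Cobb–Douglas capital and labor elasticities without a law of motion for productivity, by assuming that mean productivity is homothetic in capital and labor. I determine how far this idea extends. The flexible-input part of the technology is taken as known, the capital–labor part may be any smooth homothetic function, and an ordering assumption distinguishes it from mean productivity. Under an observable rank condition, the elasticities have a closed form. Without that condition, I characterize exactly when the technology is identified from every open set of inputs. The exceptions are three degeneracies and eight explicit families of identities. Every homogeneous technology is an exception, and its returns to scale are not identified. Under a CES productivity index with a nonlinear polynomial link, restricting the technology to polynomials restores identification. However, with bounded log capital–labor ratios and Gaussian output noise, the sample size that any estimator of returns to scale requires grows exponentially with the degree.

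## 1 Introduction

Capital and labor elasticities determine measured returns to scale, and they enter every productivity comparison between large and small firms. Proxy variable methods obtain them from a Markov law for productivity (Olley and Pakes 1996; Ackerberg, Caves, and Frazer 2015; Gandhi, Navarro, and Rivers 2020).

Utamaru (2026) proposes to work without such a law. The price is that any function $\Delta(k,l)$ can be moved between the technology and productivity. That paper's main remedy is to assume that $\mathbb E[\omega\mid k,l]$ is homothetic. Its Theorem 3 shows that, with suitable curvature, this identifies the two coefficients of a Cobb–Douglas technology.

I ask how much of this conclusion survives when the technology is nonparametric. Outside an explicit list of exceptions, the same assumption identifies an entire homothetic technology, including its isoquants and its scale elasticity. Cobb–Douglas is on the list. Table 1 summarizes the results.

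**Table 1. What homothetic mean productivity identifies**

| Admissible technologies | Conclusion | Result |
|---|---|---|
| Cobb–Douglas | Identified under curvature conditions | Utamaru (2026) |
| Smooth homothetic, with an ordering assumption | Identified outside a complete list of local exceptions | Theorems 1 and 2 |
| Homogeneous | Returns to scale are never identified | Proposition 1 |
| Translog | The curvature conditions do not suffice | Example 1 |
| Polynomial, with CES index and nonlinear polynomial link | Identified, at a sample cost exponential in the degree | Theorem 3 |

The paper has three main results.

First, the regression of net output on capital and labor solves a wave equation whose characteristics are the two families of isoquants. Under a rank condition, a linear projection along one ray and a quadratic equation then recover the elasticities (Theorem 1).

Second, I give a necessary and sufficient condition for identification from every open set of inputs (Theorem 2). The proof constructs an observationally equivalent technology in each exceptional case, so the list cannot be shortened.

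Third, I prove a finite-sample lower bound for polynomial extensions of the specification that Utamaru (2026) estimates (Theorem 3). It holds for panels of any length. In a cross-section with a known index, the asymptotic variance of least squares matches it up to a constant.

**Related literature.** Tripathi and Kim (2003) estimate homogeneous regression functions of known degree, and Lewbel and Linton (2007) estimate homothetically separable ones. Here the regression is a sum of two unknown homothetic functions of the same arguments, and the problem is to separate them. Proposition 1 uses the curvature argument familiar from shape-invariant Engel curves (Pendakur 1999). Its conclusion parallels Flynn, Gandhi, and Traina (2019), who close a gap in the Markov model by fixing returns to scale. The first three exceptional families involve the same functions as Gorman's (1981) rank-three Engel curves.

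The proof of Theorem 2 draws on web geometry. The dimension bound is due to Bol (1932). The passage to a plane quartic is the classical argument of Lie and Poincaré, presented in Pereira and Pirio (2015). Marín, Pereira, and Pirio (2006) show that a continuous symmetry forces exponential-polynomial solutions, and they study the associated invariant curves. I claim no novelty for these tools. The contribution is the identification theorem, which also requires the real forms of the curves, the cases of coinciding isoquants, and the converse constructions.

Section 2 treats identification, Section 3 treats estimation, and Section 4 concludes. Longer proofs are in the appendices.

## 2 Model and Identification

### 2.1 Model Setup

Log output is
$$
y=g(k,l)+q(m,e,w)+\omega+\varepsilon,\qquad \mathbb E[\varepsilon\mid k,l]=0,
$$
where $k$ and $l$ are log capital and labor, $(m,e,w)$ are flexible inputs, and $\omega$ is productivity. Its evolution over time is unrestricted.

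I take $q$ as known. Utamaru (2026) proposes to recover it from three input demands, but none of my arguments uses that step. The negative results apply a fortiori when $q$ is unknown.

Use the coordinates $u=l$ and $s=k-l$. A *ray* is a line of constant $s$, so $\partial_u$ is the derivative under a proportional increase in both inputs. A *rectangle* is a product of open intervals in $(u,s)$. Suppose that inputs have a positive density on a rectangle $\Omega$. There the data determine
$$
R(u,s)\equiv\mathbb E[y-q\mid k,l]=g+\bar\omega,\qquad \bar\omega\equiv\mathbb E[\omega\mid k,l].
$$
Any other split $R=\tilde g+\tilde{\bar\omega}$ reproduces the distribution of the whole panel: keep the inputs and replace $\omega$ by $\omega+g-\tilde g$ at every date. Identification therefore means uniqueness of the split.

### 2.2 Assumptions for Identification

Throughout, smooth means $C^\infty$. An *index* is a smooth function of the form $u+\psi(s)$, that is, the logarithm of a linearly homogeneous aggregate. A function is *homothetic* if it is a smooth function, called its *link*, of an index.

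**Assumption 1 (Homotheticity).** On $\Omega$, both components are homothetic:
$$
g=G(a),\quad a=u+\chi(s),\qquad\qquad \bar\omega=h(v),\quad v=u+\psi(s).
$$

*Role and economic content.* The scale elasticity of the technology is $G'(a)$, and $\chi'(s)$ is the share of it due to capital. The condition on $\bar\omega$ is a smooth version of Assumption 3 in Utamaru (2026), without its curvature conditions. The condition on $g$ replaces two coefficients by two unknown functions.

**Assumption 2 (Ordering).** On $\Omega$, $g_u>\bar\omega_u$.

*Role and economic content.* When inputs are scaled up, technology accounts for more of the rise in output than selection on productivity does. The assumption serves only to prevent exchanging the two components.

I call $g$ *identified on a rectangle* if every split of $R$ that satisfies Assumptions 1 and 2 there has $\tilde g-g$ constant.

### 2.3 Identification of the Production Function

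**Theorem 1 (Closed-Form Identification).** *Let Assumptions 1 and 2 hold. Fix a ray $s$ on which $R_{us},R_{uu},R_s,R_u$ are linearly independent functions of $u$. There are unique numbers $c_1,\dots,c_4$ such that, along this ray,*
$$
R_{ss}=c_1R_{us}+c_2R_{uu}+c_3R_s+c_4R_u. \tag{1}
$$
*The slopes $\chi'(s)$ and $\psi'(s)$ are the two distinct roots of $z^2-c_1z-c_2$, and Assumption 2 determines which is which. Along the ray,*
$$
G'(a)=\frac{R_s-\psi'R_u}{\chi'-\psi'},\qquad g_k=\chi'G'(a),\qquad g_l=(1-\chi')G'(a). \tag{2}
$$

*Proof.* For any split satisfying Assumption 1,
$$
\begin{aligned}
R_u&=G'+h', & R_s&=\chi'G'+\psi'h',\\
R_{uu}&=G''+h'', & R_{us}&=\chi'G''+\psi'h''.
\end{aligned}
$$
Linear independence forces $\chi'\ne\psi'$. Solving the first line gives (2), and shows that $G'$ and $h'$ are linear combinations of $R_u$ and $R_s$. One more differentiation gives
$$
R_{ss}=(\chi'+\psi')R_{us}-\chi'\psi'R_{uu}+\chi''G'+\psi''h'.
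$$
Hence (1) holds with $c_1=\chi'+\psi'$ and $c_2=-\chi'\psi'$. Independence makes the coefficients unique. Exchanging the roots in (2) exchanges $G'$ and $h'$, so only one assignment satisfies Assumption 2. ∎

The rank condition holds exactly when $\chi'\neq\psi'$ and $G',G'',h',h''$ are linearly independent along the ray. For example, the latter is true of nonlinear polynomial links whose degrees differ by at least two. Assumption 1 is also testable, because it makes the five functions in (1) linearly dependent on every ray.

**Remark 1 (More Inputs).** Suppose the technology and mean productivity are both homothetic in a longer vector $x$ of log inputs. Theorem 1 applies on each plane $x_0+u\mathbf 1+s\xi$. If $\nabla a(x_0)\ne\nabla v(x_0)$ and $G',G'',h',h''$ are independent along the ray, it identifies the derivative of the technology in every direction $\xi$ outside a hyperplane. All elasticities on that ray follow. If $x$ contains every input, then $R=\mathbb E[y\mid x]$ and no knowledge of $q$ is needed. This is a different restriction on productivity from Assumption 1.

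### 2.4 Observational Equivalence and Limits of Identification

The rank condition is not necessary. Two definitions are needed to state the exact boundary.

A link $F$ is *Box–Cox* if $F'(x)=ce^{\lambda x}$ for real $c$ and $\lambda$, either of which may be zero. Homogeneous functions have $\lambda=0$.

Indices are *transversal* if their slopes in $s$ are pairwise distinct everywhere. Each row of Table 2 describes four transversal indices $v_1,\dots,v_4$ and three identities that they satisfy. A *tabulated identity* is a real linear combination of the three identities in one row, arranged as
$$
F_1(v_1)+F_2(v_2)+F_3(v_3)+F_4(v_4)=\text{constant}.
$$

**Table 2. The eight exceptional families**

| Row | Restrictions on the indices | Three identities |
|---|---|---|
| 1 | $v_1+v_2=v_3+v_4$ and $v_1^2+v_2^2=v_3^2+v_4^2+\kappa$ | These two, and $v_1^3+v_2^3=v_3^3+v_4^3+\tfrac{3\kappa}2(v_3+v_4)$ |
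| 2 | $v_1+v_2=v_3+v_4$ and $e^{i\lambda v_1}+e^{i\lambda v_2}=\kappa(e^{i\lambda v_3}+e^{i\lambda v_4})$ | The first, and the real and imaginary parts of the second |
| 3 | $A+B=C+D$ and $AB=\kappa CD$ | $A+B=C+D$; $\ \frac\kappa A+\frac\kappa B=\frac1C+\frac1D$; $\ \log A+\log B=\log C+\log D+\log\kappa$ |
| 4 | $P=A+B$ and $Q=AB$ | $A+B=P$; $\ A^2+B^2=P^2-2Q$; $\ \log A+\log B=\log Q$ |
| 5 | $P=A+B$ and $Q=AB/P$ | $A+B=P$; $\ \frac1A+\frac1B=\frac1Q$; $\ \log A+\log B=\log P+\log Q$ |
| 6 | $\sum A=0$ and $Q=ABC$ | $\sum A=0$; $\ \sum A^3=3Q$; $\ \sum\log A=\log Q$ |
| 7 | $\sum A=0$ and $Q=\sum A^2$ | These two, and $\sum A^4=Q^2/2$ |
| 8 | $\sum A=0$ and $Q=\sum A^{-1}$ | These two, and $\sum A^{-2}=Q^2$ |

*Notes:* $\kappa$ and $\lambda$ are nonzero real constants. In rows 3–8, the four capital letters stand for functions $c_je^{\lambda_jv_j}$ with real nonzero $c_j,\lambda_j$. Sums run over $A,B,C$, and $\log$ is the logarithm of the absolute value.

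**Theorem 2 (Complete List of Exceptions).** *Let Assumptions 1 and 2 hold. The technology is identified on every rectangle in $\Omega$ if and only if there is no rectangle in $\Omega$ on which one of the following holds:*

* **(E0)** *$a-v$ is constant.*
* **(E1)** *$G$ or $h$ is Box–Cox.*
* **(E2)** *$G'$ and $h'$ solve the same equation $f''+b_1f'+b_0f=0$, with real constants $b_0,b_1$.*
* **(E3)** *Up to additive constants, $a$ and $v$ are two of the indices in a tabulated identity, and $g$ and $\bar\omega$ are the corresponding terms.*

The proof is in Appendix A. Subtracting two splits gives an identity among at most four indices. Such identities form a space of dimension at most three, and this space is closed under differentiation along rays. Dimensions one and two lead to (E1) and (E2). Dimension three forces the indices to come from a quartic curve with a continuous symmetry, which leads to Table 2.

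Utamaru (2026) uses a cubic $h$ and recommends degrees four and five as checks. For these links the theorem simplifies.

**Corollary 1 (Polynomial Productivity Links).** *Let Assumptions 1 and 2 hold, let $h$ be a polynomial, and let $\chi-\psi$ be constant on no interval.*

*(a) If $\deg h\ge4$, then $g$ is identified on every rectangle if and only if $G$ is Box–Cox on no interval.*

*(b) If $\deg h=3$, the only further way identification can fail is that, on some interval, $G$ is a cubic whose leading coefficient equals that of $h$ up to sign.*

*Proof.* The functions $h',h'',h'''$ are linearly independent, so $h$ is not Box–Cox and (E2) fails. The terms of rows 2–8 are polynomials in their indices only when they are affine. In row 1, all four terms have degree at most three, and their cubic coefficients agree up to sign. ∎

The cubic exception does occur: if $G=h$, take $(v_1,v_2)=(a,v)$ in row 1 with $\kappa$ small. In the other direction, the corollary identifies a quadratic $G$ when $h$ is cubic, although the rank condition of Theorem 1 fails for this pair.

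### 2.5 Implications for Returns to Scale

Cobb–Douglas and CES technologies satisfy (E1). The next result describes what is lost.

**Proposition 1 (Homogeneous Technologies).** *Let $g=ru+\delta(s)$ with $\delta$ smooth, and let $\bar\omega=h(v)$ be homothetic and affine along no ray of $\Omega$. The smooth homogeneous technologies $\tilde g$ for which $R-\tilde g$ is homothetic are exactly*
$$
\tilde g=g+tv+\text{constant},\qquad t\in\mathbb R.
$$
*Their returns to scale are $r+t$.*

*Proof.* Put $h_t(x)=h(x)-tx$. Then $R=(g+tv)+h_t(v)$, so each listed technology is admissible.

Conversely, let $\tilde g$ have degree $r+t$, and write $R-\tilde g=\tilde h(\tilde v)$ with $\tilde v=u+\tilde\psi(s)$. The function
$$
\Delta=\tilde g-g-tv=h_t(v)-\tilde h(\tilde v)
$$
depends only on $s$, so $h_t'(v)=\tilde h'(\tilde v)$. Differentiating this in $u$ and in $s$ gives $(\psi'-\tilde\psi')h''(v)=0$. On each ray $h''$ is somewhere nonzero, so $\psi'=\tilde\psi'$. Hence $\Delta'=\psi'h_t'-\tilde\psi'\tilde h'=0$. ∎

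Thus known returns to scale identify the isoquants nonparametrically, but returns to scale themselves are free. The alternatives keep the index and the curvature of $h$. They keep Assumption 2 when $t\ge0$.

Shape restrictions do not remove them either. Suppose $g$ is Cobb–Douglas with positive coefficients and $V=e^v$ is an increasing, concave aggregate. Then $K^{\beta_k}L^{\beta_l}V^t$ is increasing and concave for $0\le t\le1-\beta_k-\beta_l$. In Utamaru's Theorem 3, it is therefore the parametric form of the isoquants that pins down returns to scale.

That paper suggests an extension to translog technologies under modified conditions. Some modification is indeed necessary.

**Example 1 (Translog).** Let $\bar x=(k+l)/2$ and $v_\theta=\bar x-\theta\sqrt{1+s^2}$ for $0<\theta<1/2$. This index is increasing in both inputs, with strictly convex isoquants and a nonconstant marginal rate of substitution. With a quadratic link, it satisfies all of Utamaru's Assumption 3. Yet on the whole plane,
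$$
4v_{1/4}^2-3v_{1/3}^2=\bar x^2-\tfrac1{12}(1+s^2).
$$
Any translog $g$ with $\bar\omega=4v_{1/4}^2$ is therefore equivalent to the translog $g+\bar x^2-(1+s^2)/12$ with $\tilde{\bar\omega}=3v_{1/3}^2$.

## 3 Estimation and Its Limits

### 3.1 Estimation under the Rank Condition

Under the conditions of Theorem 1, one can estimate $R$, fit (1) by least squares on a sufficiently long compact segment of the ray, and apply (2). The Gram matrix is nonsingular and the roots are simple. The elasticities are therefore locally Lipschitz functions of the first two derivatives of $R$, in the supremum norm.

The estimates inherit the uniform rate of those derivatives. Since $R$ is smooth, this rate is $n^{-1/2+\eta}$ for any $\eta>0$ under the sampling conditions of Stone (1982). The rate holds at a fixed structure and is not claimed uniformly near the exceptions.

### 3.2 A Lower Bound for Polynomial Technologies

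Now take the productivity specification that Utamaru (2026) estimates:
$$
\psi(s)=\rho^{-1}\log\bigl(\alpha e^{\rho s}+1-\alpha\bigr),\qquad h\text{ a polynomial of degree }d\ge2, \tag{3}
$$
with $0<\alpha<1$ and $\rho\ne0$. For $p\ge1$, let $E_p$ be the $L^2$ distance from $\psi$ to the polynomials of degree at most $p$. The distance is taken under the distribution of $s$ pooled over firm-years.

**Theorem 3 (The Cost of Polynomial Flexibility).** *Let mean productivity satisfy (3).*

*(a) If $g$ is a polynomial in $(k,l)$, then on any rectangle it is, up to a constant, the only polynomial for which $R-g$ is homothetic.*

*For (b) and (c), let $g=ru+\delta(s)$, where $\delta$ is a polynomial of degree at most $p$.*

*(b) Consider $n$ firm-years with arbitrarily dependent inputs and productivities, and with $s$ in an interval of length $2S$. Let the shocks $\varepsilon$ be i.i.d. $N(0,\sigma^2)$ and independent of all inputs and productivities. For each $t\neq0$ there is a second economy of the same form, with the same index $v$ and returns to scale $r+t$, such that the following holds. If*
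$$
n\le\frac{\sigma^2}{t^2E_p^2},
$$
*then every estimator of returns to scale errs by at least $|t|/2$, with probability at least $1/4$, in one of the two economies. Moreover,*
$$
E_p\le\frac{\pi S}{4(p+1)}\left(\frac{|\rho|S}{2\pi}\right)^{p}. \tag{4}
$$

*(c) Suppose instead that the data are i.i.d., that $(u,s)$ is supported on a bounded rectangle with density bounded above and away from zero, that $\operatorname{Var}(\omega+\varepsilon\mid k,l)$ is bounded, and that $(\alpha,\rho,d)$ is known. Then least squares estimates $r$ with asymptotic variance at most $C/E_p^2$, where $C$ does not depend on $p$.*

The proof is in Appendix B. Bound (4) decays geometrically when $|\rho|S<2\pi$. For larger $S$, geometric decay of $E_p$ follows from Bernstein's theorem on polynomial approximation of analytic functions. Part (b) applies even when the true technology is Cobb–Douglas.

Table 3 evaluates the bound at $t=0.1$, $\sigma=0.05$, and $S=2$. This $\sigma$ is the Monte Carlo value in Utamaru (2026). The choice of $S$ is mine, and it lets capital–labor ratios differ by a factor of about 55.

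**Table 3. Sample sizes at which an error of 0.05 in returns to scale still has probability at least 1/4**

| Curvature of the index | $p=1$ (Cobb–Douglas) | $p=2$ (translog) | $p=3$ | $p=4$ |
|---|---|---|---|---|
| $\rho=0.3$ | 44 | $1.0\times10^4$ | $2.1\times10^6$ | $3.6\times10^8$ |
| $\rho=-1$ | 4 | 88 | $1.5\times10^3$ | $2.4\times10^4$ |

*Notes:* Entries use (4) and are rounded down. The two values of $\rho$ are the Monte Carlo value and the median estimate in Utamaru (2026), whose data average about 1,100 firm-years per industry.

## 4 Conclusion

Homothetic mean productivity can identify much more than two Cobb–Douglas coefficients. Among smooth homothetic technologies, and under an ordering assumption, it identifies the whole capital–labor component outside the exceptions of Theorem 2. It does not identify the degree of a homogeneous technology with unrestricted isoquants, and Theorem 3 shows how quickly a parametric estimate of that degree deteriorates as the isoquants are freed.

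Three limitations remain. Homotheticity of mean productivity is maintained here and is not derived from firm behavior. The flexible-input component is taken as known. Finally, the failures constructed for Theorem 2 are local, so a large support or global shape restrictions may remove some of them. The failure in Proposition 1 holds on every support.

## Appendix A. Proof of Theorem 2

### A.1 Relations among Transversal Indices

Let $v_j=u+\psi_j(s)$, $j=1,\dots,N$, be transversal on a rectangle. A *relation* is a tuple $f=(f_1,\dots,f_N)$ of smooth functions whose antiderivatives satisfy $\sum_jF_j(v_j)=\text{constant}$. Let $\mathcal A$ be the vector space of relations.

Applying $\partial_u$ gives $\sum_jf_j(v_j)=0$. Hence differentiation, $Tf=f'$, maps $\mathcal A$ into itself.

**Lemma A.1 (Bol's Bound).** *For $N=2,3,4$, the dimension of $\mathcal A$ is at most $0,1,3$, respectively. If $N=4$ and $\dim\mathcal A=3$, then at every point $x$:*

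*(i) any two of the four functionals $f\mapsto f_j(v_j(x))$ are linearly independent;*

*(ii) some relation has $f_j(v_j(x))=0$ and $f_j'(v_j(x))\ne0$ for all $j$.*

*Proof.* For $m\ge1$ and $0\le i\le m$, apply $\partial_u^{m-i}\partial_s^i$ to the identity. This gives
$$
\sum_j(\psi_j')^i\,F_j^{(m)}(v_j)=\text{a linear combination of the }F_j^{(m')}(v_j),\quad 1\le m'<m. \tag{5}
$$
The coefficients are smooth and depend only on the indices. For fixed $m$, the matrix on the left is a Vandermonde matrix of rank $\min(m+1,N)$.

Taking $m=N-1$ expresses every $F_j^{(N-1)}(v_j)$ in terms of
$$
W=\bigl(F_j^{(m)}(v_j)\bigr)_{j\le N,\ 1\le m\le N-2}.
$$
For $N=2$ this says $f=0$. For $N\geq3$, it shows that $W$ solves a homogeneous linear ODE along every segment. The value of $W$ at one point therefore determines the relation.

That value obeys $m+1$ constraints for each $m\le N-2$. The constraints are independent because the system is block triangular. They leave $3-2=1$ dimension for $N=3$, and $8-2-3=3$ dimensions for $N=4$.

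If $N=4$ and $\dim\mathcal A=3$, every value of $W(x)$ allowed by the constraints is attained. The vector $(f_j(v_j(x)))_j$ then ranges over the kernel of a $2\times4$ Vandermonde matrix, on which any two coordinates are free. This proves (i). For (ii), set that vector to zero and take $(f_j'(v_j(x)))_j$ to be a nonzero vector in the kernel of the $3\times4$ Vandermonde matrix. No entry of such a vector vanishes. ∎

### A.2 Derivation of Table 2

I use the following classical result (Pereira and Pirio 2015, Section 4.1).

**Converse of Abel's theorem.** *Let $N$ germs of smooth holomorphic curves in $\mathbb P^2(\mathbb C)$ meet a line $L_0$ transversally at distinct points. For lines $L$ near $L_0$, let $t_j(L)$ be the intersection with the $j$th germ. Suppose that $\sum_jF_j(t_j(L))$ is constant, where $F_j$ is holomorphic on the $j$th germ and $dF_j$ does not vanish. Then the germs lie on an algebraic curve of degree $N$.*

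**Lemma A.2.** *Let $N=4$, and let $f$ be a relation with $f,f',f''$ linearly independent. On some smaller rectangle, $f$ is a tabulated identity, after renumbering the indices and adding constants to them.*

*Proof.* By Lemma A.1, $f,f',f''$ form a basis of $\mathcal A$. Thus $T$ has one Jordan block per eigenvalue, and all components of all relations extend to entire functions.

*Step 1: Four arcs in a projective plane.* Define $w_j(t)\in\mathcal A^*$ by $w_j(t)(\phi)=\phi_j(t)$. Then $w_j'=T^*w_j$. So $w_j$ traces an orbit of the flow $e^{tT^*}$ in the real projective plane $\mathbb P(\mathcal A^*)$.

By part (i) of Lemma A.1, the four points $w_j(v_j(x))$ are well defined and distinct. The relation in part (ii) is a linear form on $\mathcal A^*$. It defines a line $L(x)$ that contains all four points, and it shows that each arc is immersed and transversal to $L(x)$.

No $f_j$ is identically zero, since otherwise the $j$th component of every relation would vanish, contrary to (i). Choose $x_0$ at which all $f_j(v_j)$ are nonzero.

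Lines near $L(x_0)$ are parametrized by their intersections with the first two arcs. The parameters of $L(x)$ are $(v_1(x),v_2(x))$, which are local coordinates for $x$. Hence $L(x)$ ranges over an open set of real lines. On this set $\sum_jF_j(t_j(L))$ is constant, and by analytic continuation it is constant on nearby complex lines. The converse of Abel's theorem places the four arcs on a quartic.

The Zariski closure of each arc is therefore an irreducible curve, and it contains the whole orbit. The distinct closures have total degree at most four. A closure of degree $\nu$ contains at most $\nu$ of the arcs, because it meets $L(x_0)$ in at most $\nu$ points. It follows that the degrees sum to four and that a closure of degree $\nu$ contains exactly $\nu$ arcs. All its intersections with $L(x)$ are thus real and distinct for $x$ near $x_0$.

The remaining steps go through the real Jordan forms of $T^*$. No arc contains a fixed point of the flow, since the arcs are immersed.

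*Step 2: A triple eigenvalue.* In suitable coordinates the flow is
$$
(x_0:x_1+tx_0:x_2+2tx_1+t^2x_0).
$$
The possible closures are the line $x_0=0$ and the parabolas $(1:t:t^2+\kappa_i)$. Total degree four requires two parabolas. The line $L(x)$ meets them at the roots of $t^2+\kappa_i=b_1t+b_0$, for $i=1,2$, and each root is an index plus a constant. The two pairs of roots have the same sum, and their sums of squares differ by $2(\kappa_2-\kappa_1)$. This is row 1.

*Step 3: A double and a simple eigenvalue.* The flow is $(x_0:x_1+tx_0:e^{\mu t}x_2)$ with $\mu\ne0$. The functions $t$ and $e^{\mu t}$ are algebraically independent. The only possible closures are thus the lines $x_0=0$ and $x_2=0$, which cannot give total degree four.

*Step 4: A pair of nonreal eigenvalues.* Write points as $(x_0:\zeta)$ with $\zeta\in\mathbb C\cong\mathbb R^2$. The flow multiplies $\zeta$ by $e^{(\mu+i\lambda)t}$, with $\lambda\ne0$.

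If $\mu\ne0$, the orbits off the line $x_0=0$ are spirals. A spiral meets each line through the origin infinitely often and is not algebraic. Hence $\mu=0$, and the quartic consists of two concentric circles, of radii $r_1$ and $r_2$.

A line meets these circles at angles $\theta\pm\phi_1$ and $\theta\pm\phi_2$, where $r_1\cos\phi_1=r_2\cos\phi_2$. Each angle is $\lambda v_j$ plus a constant. This is row 2, with $\kappa=r_2/r_1$.

*Step 5: Three distinct real eigenvalues.* The orbits off the three coordinate lines have the form $(1:c_1e^{\mu_1t}:c_2e^{\mu_2t})$ with $0<\mu_1<\mu_2$. At least one arc lies on such an orbit, because three lines cannot give degree four.

Distinct exponentials are linearly independent, so algebraicity requires $(\mu_1,\mu_2)=(m\lambda,\nu\lambda)$ with coprime integers $0<m<\nu$. The closure is then
$$
(1:c_1z^m:c_2z^\nu),
$$
which has degree $\nu\le4$. By coprimality, real points correspond to real $z$. On each arc in this curve, $z$ is a nonzero real multiple of $e^{\lambda v_j}$.

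Since $\nu\le4$, either $m=1$ or $m=\nu-1$. Reversing the coordinates and replacing $z$ by $1/z$ if necessary, take $m=1$. The intersections with $L(x)$ are then the roots of $b_0+b_1z+b_2z^\nu$. For $\nu=4$, Rolle's theorem allows at most two real roots, which contradicts Step 1. Three configurations remain.

* *Two conics.* Write them as $(1:z:\kappa_iz^2)$. Multiply the roots of $b_0+b_1z+b_2\kappa_iz^2$ by $\kappa_i$, and call the results $A,B$ for $i=1$ and $C,D$ for $i=2$. Then $A+B=C+D$ and $AB=(\kappa_1/\kappa_2)CD$. This is row 3.

* *A conic and two coordinate lines.* Rescale so that the conic is $(1:z:z^2)$, with roots $A,B$. The line $L(x)$ is $ABx_0-(A+B)x_1+x_2=0$. Its intersections with the three coordinate lines are parametrized by $A+B$, $AB$, and $AB/(A+B)$. The first two give row 4, and the first and third give row 5. The last two give row 4 for the pair $(1/A,1/B)$.

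* *A cubic and one coordinate line.* Rescale so that the cubic is $(1:z:z^3)$. Its roots satisfy $A+B+C=0$. With $e_2=AB+BC+CA$ and $e_3=ABC$, the line $L(x)$ is $-e_3x_0+e_2x_1+x_2=0$. Its intersections with the coordinate lines are parametrized by $e_3$, by $-2e_2=\sum A^2$, and by $e_2/e_3=\sum A^{-1}$. These give rows 6, 7, and 8.

In the last two configurations, the parameter on a coordinate line that carries an arc is a function of that arc's index. It is finite and nonzero because the vertices are fixed points. It is also homogeneous of nonzero degree in the roots, so it has the required form $c_je^{\lambda_jv_j}$.

*Step 6: Conclusion.* In each case, the three identities of the row hold on a small rectangle. Their first components show that they are linearly independent relations. By Lemma A.1 they span all relations there, including $f$. ∎

### A.3 Failure of Identification Implies an Exception

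Suppose that on some rectangle
$$
G(a)+h(v)-\tilde G(\tilde a)-\tilde h(\tilde v)=0,
$$
that both splits satisfy Assumption 2, and that $\tilde g-g$ is not constant. Shrink the rectangle so that $\nabla(\tilde g-g)$ never vanishes. Shrink it further so that each two of the four slopes are either identical or everywhere distinct.

Suppose that (E0) and (E1) fail on this rectangle. Merge terms with identical slopes into groups. The terms $g$ and $\bar\omega$ lie in different groups, and neither is constant.

*Two groups.* By Lemma A.1, each group has a constant sum. Each of $g$ and $\bar\omega$ is therefore grouped with exactly one of the other two terms. Since $\tilde g-g$ is not constant, $\tilde g=\bar\omega$ and $\tilde{\bar\omega}=g$ up to constants. This violates Assumption 2.

*Three groups.* At least one of $g$ and $\bar\omega$ is alone in its group. The space $\mathcal A$ is one-dimensional, so the relation satisfies $f'=\lambda f$. The link of the lone term is then Box–Cox, a contradiction.

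*Four groups.* Let $f=(G',h',-\tilde G',-\tilde h')$. If $f,f',f''$ are linearly dependent, one nonzero constant-coefficient operator of order at most two annihilates both $G'$ and $h'$. This gives (E2). Otherwise, Lemma A.2 gives (E3).

### A.4 Each Exception Implies Failure of Identification

Work on a small rectangle with compact closure inside the one on which the exception holds. Sufficiently small smooth perturbations then preserve Assumption 2.

*Case (E0).* The split $(g+tv,\ \bar\omega-tv)$ is admissible for small $t$.

*Case (E1).* Let $\phi(x)=e^{\lambda x}/\lambda$, or $\phi(x)=x$ if $\lambda=0$. Suppose $G=c\phi$ up to a constant, and consider
$$
\tilde g=g+t\phi(v),\qquad \tilde{\bar\omega}=h(v)-t\phi(v).
$$
The second function is homothetic, and so is the first if $c=0$. If $c\ne0$ and $t$ is small, then up to a constant $\tilde g$ is either $e^{\lambda u}$ times a nonvanishing function of $s$, or $(c+t)u$ plus a function of $s$. Both forms are homothetic. If $h$ is the Box–Cox link, exchange the roles of the two components.

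In the remaining cases I may assume that (E0) and (E1) hold on no smaller rectangle.

*Case (E2).* Let $\mathcal D=\partial^2+b_1\partial+b_0$. The links extend to entire functions, and $\mathcal DG$ and $\mathcal Dh$ are constants. For real $t,\xi_1,\xi_2$, the function
$$
\Phi_t(\xi_1,\xi_2)=(1+t)\,G(\cdot+\xi_1)+(h-tG)(\cdot+\xi_2)
$$
therefore lies in the fixed two-dimensional affine space $\{F:\mathcal DF=\mathcal DG+\mathcal Dh\}$.

At $t=0$, the partial derivatives of $\Phi_t$ are $G'(\cdot+\xi_1)$ and $h'(\cdot+\xi_2)$. Whether they are linearly dependent depends only on $\xi_1-\xi_2$, through the vanishing of an analytic determinant. If that determinant vanished identically, $G'$ and $G''$ would both be multiples of $h'$, and $G$ would be Box–Cox. Its zeros are therefore isolated. Since $\chi-\psi$ is not constant, there is an $s_0$ at which $\chi-\psi$ avoids them.

For $(t,s)$ near $(0,s_0)$, the implicit function theorem gives smooth $\chi_t(s)$ and $\psi_t(s)$, equal to $\chi(s)$ and $\psi(s)$ at $t=0$, with
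$$
\Phi_t\bigl(\chi_t(s),\psi_t(s)\bigr)=\Phi_0\bigl(\chi(s),\psi(s)\bigr)=R(\cdot,s).
$$
This is an admissible split with technology $g_t=(1+t)G(u+\chi_t(s))$.

Because $G'$ and $G''$ are linearly independent, the map $(t,\xi)\mapsto(1+t)G'(\cdot+\xi)$ is injective near $(0,\chi(s_0))$. Hence $\partial_ug_t$ and $\partial_ug$ are different analytic functions on the ray $s_0$ for small $t\ne0$.

*Case (E3).* Number the terms so that $g=F_1(v_1)$ and $\bar\omega=F_2(v_2)$. Then $R=-F_3(v_3)-F_4(v_4)$ up to a constant.

If $F_3'(v_3)=F_4'(v_4)$ throughout, Lemma A.1 with $N=2$ makes both derivatives constant. Then $F_1'(v_1)+F_2'(v_2)$ is constant, and the same lemma makes $G$ affine, which is (E1). So on a smaller rectangle the two derivatives differ, and the new terms can be labeled to satisfy Assumption 2.

The index of the new technology is transversal to $a$. If the new technology differed from $g$ by a constant, Lemma A.1 would make $g$ constant, which is again (E1). ∎

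## Appendix B. Proof of Theorem 3

*Part (a).* Suppose that $\Delta$ is a polynomial and that
$$
\tilde h(u+\tilde\psi(s))=h(u+\psi(s))-\Delta(u,s).
$$
Repeated differentiation in $u$ shows that $\tilde h$ is a polynomial. The function $\psi$ is transcendental over $\mathbb R(s)$, since otherwise $\psi'$, and hence $e^{\rho s}$, would be algebraic.

If $\tilde h$ were constant, the coefficient of $u^{d-1}$ would make $\psi$ a polynomial. So $\deg\tilde h\ge1$, and the coefficient of $u^{\deg\tilde h-1}$ gives $\tilde\psi=Q(s,\psi)$ for some polynomial $Q$. By transcendence,
$$
\tilde h\bigl(u+Q(s,z)\bigr)=h(u+z)-\Delta(u,s)
$$
holds identically in $(u,s,z)$. Differentiating in $z$ gives
$$
Q_z\,\tilde h'(u+Q)=h'(u+z).
$$
The right side is a nonconstant polynomial in $u$. Comparing the means of the complex roots of the two sides gives $Q=z+c$ for a constant $c$. Then $\tilde h'(\cdot+c)=h'$, so $\Delta$ is constant.

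*Part (b).* Let $\psi_p$ be a polynomial attaining $E_p$. Keep all inputs and all shocks $\varepsilon$, and set
$$
\tilde g=g+t\bigl(u+\psi_p(s)\bigr),\qquad \tilde\omega=\omega-tv.
$$
This economy has returns to scale $r+t$ and productivity link $h(x)-tx$. Given $(k,l)$, the variables $\omega$ and $\tilde\omega$ determine each other. Any conditional independence of the flexible inputs is therefore preserved.

Output changes by $t(\psi_p-\psi)(s)$. Conditional on all inputs and on the original $\omega$, the two samples of outputs are Gaussian with the same covariance. Dropping $\omega$ cannot increase the Kullback–Leibler divergence, so the divergence between the observed samples is at most $nt^2E_p^2/(2\sigma^2)$.

When $n\le\sigma^2/(t^2E_p^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. The events $\{|\hat r-r|<|t|/2\}$ and $\{|\hat r-r-t|<|t|/2\}$ are disjoint. The two error probabilities thus sum to at least $1/2$, and one of them is at least $1/4$.

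To prove (4), write $\psi'(s)=\Lambda(\rho s+c)$, where $\Lambda$ is the logistic function. Its partial fraction expansion gives, for $p\ge1$ and real $x$,
$$
|\Lambda^{(p)}(x)|=p!\,\Bigl|\sum_{j\in\mathbb Z}\bigl(x-i\pi(2j+1)\bigr)^{-p-1}\Bigr|\le\frac{2\,p!}{\pi^{p+1}}\sum_{j\ge0}\frac1{(2j+1)^2}=\frac{p!\,\pi^{1-p}}4 .
$$
Interpolation at the $p+1$ Chebyshev nodes has uniform error at most
$$
\frac{2(S/2)^{p+1}}{(p+1)!}\,\sup|\psi^{(p+1)}|.
$$
Substituting $\sup|\psi^{(p+1)}|\le|\rho|^p\,p!\,\pi^{1-p}/4$ yields (4).

*Part (c).* Regress $y-q$ on $u$, on $1,s,\dots,s^p$, and on $v,\dots,v^d$. The regression is correctly specified, and the coefficient on $u$ is $r$. Let
$$
\zeta=u-\delta_1(s)-F(v),\qquad \deg\delta_1\le p,\quad \deg F\le d,\quad F(0)=0,
$$
be the population residual from projecting $u$ on the other regressors. If $\bar\sigma^2$ bounds the conditional variance, the asymptotic variance of the coefficient is at most $\bar\sigma^2/\|\zeta\|^2$. Norms are in $L^2$, and the constants below do not depend on $p$.

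For fixed $s$, $\zeta$ is a polynomial in $u$ of degree at most $d$. Equivalence of norms on such polynomials, together with the density bounds, gives
$$
\|1-F'(v)\|=\|\partial_u\zeta\|\le C_1\|\zeta\|.
$$
Equivalence of norms on polynomials of degree at most $d$ that vanish at zero gives
$$
\|v-F(v)\|\le C_2\|1-F'(v)\|.
$$
Finally, $\psi+\delta_1=v-F(v)-\zeta$. Therefore $E_p\le(C_1C_2+1)\|\zeta\|$, and the claim holds with $C=\bar\sigma^2(C_1C_2+1)^2$. ∎
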